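# A SHORT PROOF OF THE LIMIT THEOREMS FOR KERNEL CONDITIONAL CDF AND QUANTILE ESTIMATORS WITH MIXED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bias, variance and asymptotic normality results of Li & Racine (2008) for kernel estimators of a conditional CDF and its quantiles with mixed discrete and continuous covariates. The setting is theirs: i.i.d. data, twice continuously differentiable conditional CDF and covariate density, a compactly supported kernel, and nonrandom bandwidths. All the normal limits come from one application of the central limit theorem to the sign of a sum of bounded variables. No limit theorem is needed for the random denominator or for increments of the estimated CDF. The quantile theorem as stated in their manuscript needs its bias sign reversed, and either a bandwidth restriction or a remainder in its centering. We prove both corrected forms and show by example that the changes are necessary.

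## 1. INTRODUCTION

Conditional quantiles are often estimated by inverting a kernel estimate of the conditional cumulative distribution function (CDF), and inference then rests on the asymptotic normality of the two estimators. For continuous covariates this theory was developed by Stute (1986), Samanta (1989), Bhattacharya & Gangopadhyay (1990), Berlinet, Gannoun & Matzner-Løber (2001) and Cai (2002), among others. Li & Racine (2008), henceforth LR, extended it to estimators that also smooth categorical covariates. Our numbering and comments refer to their manuscript of December 17, 2005.

The proofs known to us proceed in stages. LR expand the numerator and denominator separately, remove the random denominator by Slutsky's theorem, and repeat the argument when the response is smoothed. Following Cai (2002), they then reach the quantile through a lemma on random increments of the estimated CDF. That lemma can be replaced by a CDF limit theorem at a moving point, of the kind proved by Gardes & Girard (2011) for extreme quantiles. The most economical argument of this type that we know is due to Merai (2026), for recursive estimators with one continuous covariate and negligible bias. It shows that the denominator converges, derives the CDF limit by Slutsky's theorem, and then goes through that derivation again at a moving point.

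One stage is enough. Let $K_i\ge0$ be the kernel weights, and let $Z_i(t)$ be the indicator of $Y_i\le t$, smoothed or not. Unless all the weights vanish, the point $(t,a)$ lies on or below the graph of the estimated CDF exactly when

$$\sum_{i=1}^n K_i\,[Z_i(t)-a]\ \ge\ 0. \tag{1}$$

The terms are i.i.d. and bounded, so the central limit theorem gives the probability of (1). Moving the point vertically yields the CDF theorems, and moving it horizontally yields the quantile theorems. The remaining work is a change of variables, Taylor's formula and the mean value theorem.

The devices are classical, and our contribution is to combine them into one argument for all of LR's theorems. Reading the law of an estimator from the sign of a sum is the standard method for sample quantiles (Serfling 1980, Section 2.3.3) and Huber's (1964) method for monotone M-estimators. For ratios it goes back to Geary (1930) and Fieller (1932). Goldman & Kaplan (2016) center at the quantile of a local distribution, as we do, for the uniform kernel. The fact that a squared kernel CDF is again a CDF is also used by Merai (2026), and the variance reduction from smoothing the response is familiar from Azzalini (1981) and Hansen (2004).

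Section 2 states the CDF results, Section 3 states the quantile results, and Section 4 concludes. All proofs are in Appendix A.

## 2. THE CONDITIONAL CDF WITH MIXED COVARIATES

### 2.1. Leaving the Response Unsmoothed

Let $X=(X^c,X^d)$, where $X^c\in\mathbb R^q$ and $X^d$ takes values in a finite set $D\subset\mathbb Z^r$. Let $\mu(\cdot)$ be the density of $X$ and $F(\cdot|\cdot)$ the conditional CDF of $Y$ given $X$. We fix $y$ and $x=(x^c,x^d)$. Written without arguments, $\mu$, $F$ and their derivatives are evaluated at $(y,x)$. A subscript $s\ge1$ on them denotes differentiation in $x^c_s$, and a subscript $0$ denotes differentiation in $y$.

For $z\in D$, put $d_s(z)=|z_s-x_s^d|$ if the $s$th discrete covariate is ordered, and $d_s(z)=I(z_s\ne x^d_s)$ if it is not. Let $I_s(z)$ indicate that $d_s(z)=1$ and $d_k(z)=0$ for all $k\ne s$. Given a kernel $w$ and nonrandom bandwidths $h_s>0$ and $\lambda_s\in[0,1]$, define

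$$W(v)=\prod_{s=1}^q w(v_s),\qquad L(z)=\prod_{s=1}^r\lambda_s^{d_s(z)},\qquad K_i=\frac1H\,W\!\Big(\frac{X_i^c-x^c}{h}\Big)L(X_i^d).$$

Here $H=h_1\cdots h_q$, $0^0=1$, and operations with $h=(h_1,\dots,h_q)$ are coordinatewise. We also write

$$N=nH,\qquad |h|=\sum_{s=1}^qh_s,\qquad |\lambda|=\sum_{s=1}^r\lambda_s,\qquad b=|h|^2+|\lambda|.$$

The first estimator and its centered numerator are

$$\tilde F(t|x)=\frac{\sum_iK_iI(Y_i\le t)}{\sum_iK_i},\qquad \tilde M=\frac1n\sum_iK_i\,[I(Y_i\le y)-F].$$

If all $K_i$ vanish, the CDF and quantile estimators may be given arbitrary values. The conditions are those of LR.

**Condition (C1):** The pairs $(Y_i,X_i)$ are i.i.d. copies of $(Y,X)$. In each cell of $D$, the functions $\mu(\cdot)$ and $F(y|\cdot)$ are twice continuously differentiable in the continuous covariates. Also $\mu>0$ and $0<F<1$.

**Condition (C2):** The kernel $w$ is a bounded symmetric density with compact support.

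**Condition (C3):** $|h|\to0$, $|\lambda|\to0$ and $N\to\infty$.

With $\kappa=\int w^2$ and $\kappa_2=\int v^2w(v)\,dv$, set

$$B_{1s}=\frac{\kappa_2\,(2\mu_sF_s+\mu F_{ss})}{2\mu},\qquad B_{2s}=\frac1\mu\sum_{z\in D}I_s(z)\,[F(y|x^c,z)-F]\,\mu(x^c,z),$$

$$\tilde B=\sum_{s=1}^qh_s^2B_{1s}+\sum_{s=1}^r\lambda_sB_{2s},\qquad V=\frac{\kappa^qF(1-F)}{\mu}.$$

**THEOREM 2.1.** *Assume (C1) to (C3).*

*(i) $E\tilde M=\mu\tilde B+o(b)$ and $\operatorname{Var}\tilde M=\mu^2V/N+o(1/N)$. Hence*
$$E\tilde M^2=\mu^2\tilde B^2+\mu^2V/N+o(|h|^4+|\lambda|^2+1/N).$$

*(ii) If $N^{1/2}b=O(1)$, then $N^{1/2}[\tilde F(y|x)-F-\tilde B]\to\mathcal N(0,V)$ in distribution.*

No smoothness in $y$ is assumed here, so $Y$ may be discrete.

### 2.2. Smoothing the Response

Let $G$ be the CDF of $w$. For a nonrandom bandwidth $h_0>0$, put $Z_i(t)=G((t-Y_i)/h_0)$ and

$$\hat F(t|x)=\frac{\sum_iK_iZ_i(t)}{\sum_iK_i},\qquad \hat M=\frac1n\sum_iK_i\,[Z_i(y)-F].$$

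**Condition (C4):** In each cell, $F(\cdot|\cdot)$ is twice continuously differentiable jointly in the response and the continuous covariates. Also $h_0=o(N^{-1/4})$.

Set

$$B_{10}=\tfrac12\kappa_2F_{00},\qquad B=\tilde B+h_0^2B_{10},\qquad C_w=2\int vG(v)w(v)\,dv,\qquad \Omega=\kappa^qF_0/\mu.$$

**THEOREM 2.2.** *Assume (C1) to (C4).*

*(i) $E\hat M=E\tilde M+\mu h_0^2B_{10}+o(h_0^2)$.*

*(ii) $\operatorname{Var}\hat M=\operatorname{Var}\tilde M-\mu^2h_0C_w\Omega/N+o(h_0/N)$.*

*(iii) If $N^{1/2}b=O(1)$, then $N^{1/2}[\hat F(y|x)-F-\tilde B]\to\mathcal N(0,V)$ in distribution.*

Substituting Theorem 2.1(i) into (i) and (ii) gives LR's expansions. The remainders $o(b)$ and $o(1/N)$ so obtained do not depend on $h_0$, because $\tilde M$ does not.

**Remark 2.1.** LR's theorem statements misprint $B_{10}$ and $B_{2s}$ and leave $\Omega$ undefined. The values above agree with their calculations (A.6), (A.7) and (A.11), respectively.

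## 3. THE CONDITIONAL QUANTILE WITH MIXED COVARIATES

For $\alpha\in(0,1)$, let $q_\alpha(x)=\inf\{t:F(t|x)\ge\alpha\}$. Define $\hat q_\alpha(x)$ and $\tilde q_\alpha(x)$ in the same way from $\hat F$ and $\tilde F$. In this section $y=q_\alpha(x)$.

**Condition (C5):** The conditional density $f(\cdot|\cdot)=F_0(\cdot|\cdot)$ is continuous in the continuous covariates, and $f=f(y|x)>0$.

Then $F=\alpha$, and we put $V_\alpha=V/f^2=\alpha(1-\alpha)\kappa^q/(\mu f^2)$.

**THEOREM 3.1.** *Under (C1) to (C5), there are nonrandom numbers*
$$y_n=q_\alpha(x)-B/f+o(h_0^2+b)$$
*such that $N^{1/2}[\hat q_\alpha(x)-y_n]\to\mathcal N(0,V_\alpha)$ in distribution. In particular, if $N^{1/2}b=O(1)$, then*
$$N^{1/2}\big[\hat q_\alpha(x)-q_\alpha(x)+B/f\big]\to\mathcal N(0,V_\alpha)\quad\text{in distribution.}\tag{2}$$

**Remark 3.1.** LR state (2) with the opposite sign on $B/f$ and without the restriction $N^{1/2}b=O(1)$. Their proof considers only bandwidths that satisfy this restriction. The example at the end of Appendix A shows that both changes are necessary. Our sign agrees with equation (12) of Goldman & Kaplan (2016).

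The same proof covers the unsmoothed estimator, for which LR omit the argument. Since (C4) is then unavailable, we take the continuity in (C5) to be joint.

**THEOREM 3.2.** *Assume (C1) to (C3) and (C5), with $f(\cdot|\cdot)$ jointly continuous in the response and the continuous covariates. Then the conclusions of Theorem 3.1 hold for $\tilde q_\alpha(x)$, with $h_0=0$ and $B=\tilde B$.*

## 4. CONCLUSIONS

For i.i.d. data and nonrandom bandwidths, the normal limits of all four estimators follow from the limiting probability of the single event (1). We have not treated data-driven bandwidths, which LR discuss in remarks outside their theorems.

## APPENDIX A: PROOFS OF THE THEOREMS

We treat the smoothed and unsmoothed estimators together by letting $h_0=0$ stand for $Z_i(t)=I(Y_i\le t)$ and $B=\tilde B$. We drop the index $i$ for a generic observation. Conditions (C1) to (C3) hold throughout.

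The only probabilistic limit theorem used is the bounded case of Lindeberg's theorem (Billingsley 1995, Theorem 27.2): *if $S_n$ is a sum of independent terms, each bounded in absolute value by $\epsilon_n\to0$, and if $ES_n\to m$ and $\operatorname{Var}S_n\to\sigma^2>0$, then $S_n\to\mathcal N(m,\sigma^2)$ in distribution.*

We begin with two identities. First, a change of variables gives, for $j=1,2$,

$$H^{j-1}E[K^jg(X)]=\sum_{z\in D}L(z)^j\int W(v)^j\,(\mu g)(x^c+hv,z)\,dv.\tag{A.1}$$

Only the shrinking window $x^c+h\operatorname{supp}W$ enters. Write $g_n\rightsquigarrow\gamma$ if, on this window, the functions $g_n$ are uniformly bounded in every cell and converge uniformly to the number $\gamma$ in the cell $x^d$. Since $L(x^d)=1$ and $L(z)\to0$ for $z\ne x^d$,

$$g_n\rightsquigarrow\gamma\quad\Longrightarrow\quad E[Kg_n(X)]\to\mu\gamma,\qquad H\,E[K^2g_n(X)]\to\kappa^q\mu\gamma.\tag{A.2}$$

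In particular, $EK\to\mu$.

Second, let $T_j$ have CDF $G^j$ and be independent of the data. Then $Z(t)^j=P(Y\le t-h_0T_j\mid X,Y)$, so

$$E[Z(t)^j\mid X=\cdot\,]=E\,F(t-h_0T_j\,|\,\cdot\,),\qquad j=1,2.\tag{A.3}$$

Both $T_j$ are bounded, with $ET_1=0$, $ET_1^2=\kappa_2$ and $ET_2=C_w$.

We center the estimators using the nonrandom CDF

$$F_n(t)=E[KZ(t)]/EK.$$

**Lemma A.1.** *Suppose either that $h_0=0$ and $t_n=y$, or that $h_0\to0$, $t_n\to y$ and $F(\cdot|\cdot)$ is jointly continuous. Let $a_n\to F$ and $\xi_i=K_i[Z_i(t_n)-a_n]$.*

*(i) $H\operatorname{Var}\xi\to\mu^2V$.*

*(ii) If $N^{1/2}[F_n(t_n)-a_n]\to c\in\mathbb R$, then*
$$P\big(\hat F(t_n|x)\ge a_n\big)\to\Phi(c/\sqrt V),$$
*where $\Phi$ is the standard normal CDF. When $a_n=\alpha$, the probability $P(\hat q_\alpha(x)\le t_n)$ has the same limit.*

*Proof.* By (A.3), $E[Z(t_n)^j\mid X=\cdot\,]\rightsquigarrow F$ for $j=1,2$. So (A.2) gives $E\xi\to0$ and $HE\xi^2\to\kappa^q\mu(F-F^2)=\mu^2V$, which is (i).

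For (ii), let $S_n=N^{-1/2}\sum_iH\xi_i$. Its terms are independent and uniformly $O(N^{-1/2})$. Moreover,

$$ES_n=N^{1/2}(EK)\,[F_n(t_n)-a_n]\to\mu c,\qquad \operatorname{Var}S_n=H\operatorname{Var}\xi\to\mu^2V.$$

Hence $S_n\to\mathcal N(\mu c,\mu^2V)$, so $P(S_n=0)\to0$ and $P(S_n>0)\to\Phi(c/\sqrt V)$. When $S_n\ne0$, some weight is positive and $\hat F(\cdot|x)$ is a CDF. Each event in (ii) then occurs exactly when $S_n>0$. ∎

*Proof of Theorem 2.1(i).* We have $E\tilde M=E[Kg(X)]$ with $g=F(y|\cdot)-F$, and we apply (A.1) with $j=1$.

In the cell $x^d$, expand $\mu g$ to second order about $x^c$. The constant term vanishes because $g(x)=0$, and the linear and cross terms integrate to zero by symmetry. Since $(\mu g)_{ss}=2\mu_sF_s+\mu F_{ss}$ at $x$, this cell contributes $\mu\sum_{s=1}^qh_s^2B_{1s}+o(|h|^2)$.

In any other cell, $L(z)=\sum_s\lambda_sI_s(z)+O(|\lambda|^2)$ and the integral tends to $(\mu g)(x^c,z)$. These cells contribute $\mu\sum_s\lambda_sB_{2s}+o(|\lambda|)$.

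The variance is Lemma A.1(i) with $h_0=0$, $t_n=y$ and $a_n=F$, because $N\operatorname{Var}\tilde M=H\operatorname{Var}\xi$. ∎

*Proof of Theorem 2.2(i) and (ii).* Let $\Delta_j(\cdot)=E\,F(y-h_0T_j|\cdot)-F(y|\cdot)$. Under (C4), Taylor's formula in $y$ holds uniformly on compact sets, so

$$\Delta_1/h_0^2\rightsquigarrow B_{10},\qquad \Delta_2/h_0\rightsquigarrow-C_wF_0.$$

Put $\hat\xi=K[Z(y)-F]$ and $\tilde\xi=K[I(Y\le y)-F]$. By (A.3) and (A.2),

$$E\hat\xi-E\tilde\xi=E[K\Delta_1(X)]=\mu h_0^2B_{10}+o(h_0^2),$$

$$H(E\hat\xi^2-E\tilde\xi^2)=H\,E\big[K^2\{\Delta_2(X)-2F\Delta_1(X)\}\big]=-\mu^2h_0C_w\Omega+o(h_0).$$

The first line is (i). It also shows that $(E\hat\xi)^2-(E\tilde\xi)^2=O(h_0^2)$, so the second line gives (ii). ∎

*Proof of Theorems 2.1(ii) and 2.2(iii).* The two mean expansions and $EK\to\mu$ give, for either estimator,

$$F_n(y)-F=E\hat M/EK=B+o(h_0^2+b).\tag{A.4}$$

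Fix $v\in\mathbb R$ and apply Lemma A.1(ii) with $t_n=y$ and $a_n=F_n(y)+vN^{-1/2}$. Then

$$P\big(N^{1/2}[\hat F(y|x)-F_n(y)]\ge v\big)\to\Phi(-v/\sqrt V).$$

If $N^{1/2}b=O(1)$, then (A.4) and $h_0^2=o(N^{-1/2})$ give $F_n(y)=F+\tilde B+o(N^{-1/2})$. ∎

*Proof of Theorems 3.1 and 3.2.* In both theorems $f(\cdot|\cdot)$ and $F(\cdot|\cdot)$ are jointly continuous. By (A.3), and since $K$ has compact support, $F_n$ is differentiable with

$$F_n'(t)=E[Kf(t-h_0T_1|X)]/EK.$$

By (A.2), $F_n(t)\to F(t|x)$ for every $t$, and $F_n'(t_n)\to f$ whenever $t_n\to y$.

Choose $y_n$ with $F_n(y_n)=\alpha$. Since $f>0$, we have $F(y-\epsilon|x)<\alpha<F(y+\epsilon|x)$ for every $\epsilon>0$, and therefore $y_n\to y$. For fixed $v\in\mathbb R$, the mean value theorem now gives

$$\alpha-F_n(y)=(y_n-y)\,[f+o(1)],\qquad F_n(y_n+vN^{-1/2})-\alpha=vN^{-1/2}\,[f+o(1)].\tag{A.5}$$

The first identity and (A.4) yield $y_n=y-B/f+o(h_0^2+b)$. By the second, Lemma A.1(ii) applies with $t_n=y_n+vN^{-1/2}$, $a_n=\alpha$ and $c=vf$. Thus

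$$P\big(N^{1/2}[\hat q_\alpha(x)-y_n]\le v\big)\to\Phi(vf/\sqrt V)=\Phi(v/\sqrt{V_\alpha}).$$

If $N^{1/2}b=O(1)$, the remainder in $y_n$ is $o(N^{-1/2})$, which gives (2). ∎

*Example for Remark 3.1.* Take $q=1$, $r=0$, $x=0$, $\alpha=1/2$ and $h_0=1/n$. Let $Y=X^p+\varepsilon$, where $X$ and $\varepsilon$ are independent standard normal variables and $p\in\{2,4\}$. Choose $h$ so that $h^p=n^{-2/5}$. Conditions (C1) to (C5) hold, $F(t|u)=\Phi(t-u^p)$ and $q_\alpha(0)=0$.

Put $\kappa_p=\int v^pw(v)\,dv>0$. By (A.1) and (A.3), $F_n(0)-\alpha\sim-f\kappa_ph^p$. Hence $y_n\sim\kappa_ph^p$ by (A.5).

If $p=2$, then $N^{1/2}h^2=1$ and $B/f=-\kappa_2h^2$. Centering at $q_\alpha(0)+B/f$ therefore gives the limit $\mathcal N(2\kappa_2,V_\alpha)$, so the sign must be the one in (2).

If $p=4$, then $B=0$ while $N^{1/2}y_n\sim\kappa_4n^{1/20}\to\infty$. Thus (2) fails, with either sign, when the bandwidth restriction is dropped.
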